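\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Po}{\operatorname{Po}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\Khan}{\hat K^{\mathrm{han}}}
\newcommand{\Kfit}{\hat K^{\mathrm{fit}}}
\newcommand{\Kden}{\hat K^{\mathrm{den}}}

\title{The optimal path length for estimating the number of clusters\\ of a Block Markov Chain}
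\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of clusters $K$ of a Block Markov Chain with $n$ states is known to be estimable from a trajectory of length $\omega(n)$, the length at which the clusters themselves can be recovered. We determine the optimal order of the path length for every such chain. For almost all parameters with $K\ge3$ it is $n^{2/3}$, whatever the value of $K$, and a near-linear-time algorithm attains it. In general it is $n^{1-1/m}$ for an algebraic index $m\in\{2,3,\dots,\infty\}$, and every value of $m$ occurs. We characterize the chains with $m=\infty$, and show that a constant multiple of $n$ steps always suffices. We also show that for almost all chains with $K\ge3$, the threshold for estimating all model parameters is $n^{3/4}$. In the sublinear regime the estimators count patterns of repeated states. The matching lower bounds follow by approximating the trajectory in total variation by a Poisson forest.
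\end{abstract}

\noindent\textbf{Keywords:} Block Markov Chains, model selection, sublinear sample complexity, Poisson approximation.\\
\textbf{MSC2020:} 62M05, 62H30, 60J10, 60J80.

\section{Introduction}

The number of clusters in a data set is often estimated by clustering the data and counting the groups found. This requires enough data to cluster. When the data is a short sequence over a large alphabet, most symbols never appear and clustering is out of reach. One may still hope to learn how many clusters there are.

We study this question for Block Markov Chains (BMCs) \cite{SPY}. In a BMC, $n$ states are divided into $K$ hidden clusters with relative sizes $\alpha$. The chain moves between clusters according to a $K\times K$ matrix $p$, and picks a uniform state in each cluster that it enters. We observe one trajectory $X_0,\dots,X_{\ell_n}$ and ask how large $\ell_n$ must be for $K$ to be estimable as $n\to\infty$.

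\subsection{Main results}

Van Vuren, Cronk and Sanders \cite[Theorem 3.3]{VCS} give an estimator that equals $K$ with high probability whenever $p$ is irreducible, the clusters are distinguishable, and $\ell_n=\omega(n)$. To our knowledge this is the best available guarantee. They leave open for which other scalings of $\ell_n$ the number of clusters can be recovered \cite[Section 3.4.2]{VCS}.

We answer this question for every $(\alpha,p)$ covered by their theorem, including matrices $p$ that are periodic, are rank deficient, or have zero entries. The answer depends on an index $m=m(\alpha,p)$, given in Definition~\ref{def:index}.
\begin{itemize}
\item If $m<\infty$, then $K$ can be estimated consistently \emph{if and only if} $\ell_n=\omega(n^{1-1/m})$. If $m=\infty$, then $Cn$ steps suffice and $cn$ steps do not, for constants $c,C>0$ that depend on $(\alpha,p)$. The estimator runs in polynomial time and uses no knowledge of $K$, $\alpha$ or $p$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
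\item For each $K\ge3$, almost every $(\alpha,p)$ has $m=3$. Every other value of $m$ also occurs, and $m=\infty$ exactly when the clusters admit a nontrivial equitable partition (Theorem~\ref{thm:index}).
\item For each $K\ge3$ and almost every $(\alpha,p)$, the parameters $\alpha$ and $p$ can be estimated consistently if and only if $\ell_n=\omega(n^{3/4})$ (Theorem~\ref{thm:param}).
\end{itemize}
A typical BMC thus reveals its number of clusters beyond $n^{2/3}$ steps, its parameters beyond $n^{3/4}$ steps and, by \cite{SPY}, its clusters beyond $n$ steps. At the first two scales only a vanishing fraction of the states has been visited.

\subsection{Overview of related literature}

\paragraph{Clustering in BMCs.}
Sanders, Prouti\`ere and Yun \cite{SPY} show that $\ell_n=\omega(n)$ is the condition for accurate cluster recovery. The estimator of \cite{VCS} combines the spectral norm bounds of \cite{SS} with the density-based clustering of \cite{YP}. Our Step~3 keeps the density-based idea. It replaces the spectral norm by a semidefinite relaxation of the cut norm \cite{AN}, following the use of Grothendieck's inequality for sparse graphs in \cite{GV}.

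\paragraph{Tree counts in Stochastic Block Models.}
Bickel, Chen and Levina \cite{BCL} estimate block models from counts of trees. Tree densities determine a graph or graphon exactly up to fractional isomorphism, which is a statement about equitable partitions \cite{Dvorak,DGR,GR}. Theorem~\ref{thm:index}(a) is the counterpart for BMCs, and its rank argument is that of connection matrices \cite{FLS}. Consistency thresholds set by the smallest separating tree were recently found in \cite{LQZC}, for entropy estimation in a three-block graph model with known connectivity.

A trajectory differs from a sparse graph in two respects. Consecutive transitions are always observed, so infinitely many statistics become available at the single scale $n^{2/3}$. This is why the typical exponent does not depend on $K$. Moreover, a trajectory is connected and has dependent edges, so there are no small components on which to base a lower bound. We create them by a variant of Nummelin splitting \cite{Nummelin} that cuts only where no state is repeated. We then compare them with independent Poisson counts, in the spirit of \cite{ABT}.

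\paragraph{Symmetric properties of distributions.}
If all rows of $p$ are equal, then the observations are independent. In that setting, lower bounds with exponents $1-1/m$ were obtained by matching frequency moments in \cite{RRSS,Valiant}. Proposition~\ref{prop:tv} extends this principle to BMCs.

\paragraph{Hidden Markov Models.}
Reading the order and parameters of a hidden chain from Hankel matrices is classical, and Steps~1 and~4 use the linear algebra of spectral learning \cite{HKZ}. There the matrices hold frequencies of pairs and triples of symbols. We fill them with counts of repeated states, which remain informative when most symbols are never seen.

\section{Preliminaries}

\subsection{Block Markov Chains (BMCs)}

Let $\sigma:[n]\to[K]$ be a cluster assignment with cluster sizes $n_k=|\sigma^{-1}(k)|$, and let $p$ be a stochastic $K\times K$ matrix. The BMC has transition probabilities $p_{\sigma(x),\sigma(y)}/n_{\sigma(y)}$. Thus $Y_t=\sigma(X_t)$ is a Markov chain with matrix $p$, and given $Y$ the states $X_t$ are independent and uniform on $\sigma^{-1}(Y_t)$. We call $Y_t$ the \emph{color} of time $t$. The chain starts in stationarity, $n$ is known, and $K,\alpha,p$ do not depend on $n$.

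\begin{assumption}\label{as:1}
For every $k$ we have $\alpha_k>0$ and $n_k=n\alpha_k+O(1)$.
\end{assumption}
\begin{assumption}\label{as:2}
The matrix $p$ is irreducible. Its stationary distribution is denoted by $\pi$.
\end{assumption}

Both assumptions are in force throughout. The $O(1)$ rounding is that of the construction in \cite[Section 2.2]{VCS}. Like the main theorem of that paper, Propositions~\ref{prop:han} and~\ref{prop:den} below need only $n_k/n\to\alpha_k$.

Clusters $i\ne j$ are \emph{twins} if $p_{ik}=p_{jk}$ and $p_{ki}/\alpha_i=p_{kj}/\alpha_j$ for all $k$. The hypothesis $I(\alpha,p)>0$ of \cite{SPY,VCS} says exactly that there are no twins: the $(i,j)$ term of $I$ is a sum of two relative entropies, which vanishes precisely when these equalities hold. We write
\[
w_k=\pi_k/\alpha_k,\qquad p^*_{ij}=\pi_jp_{ji}/\pi_i,\qquad \langle f,g\rangle=\sum_k\pi_kf_kg_k .
\]
Products and powers of vectors are taken entrywise.

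Let $d$ be the period of $p$ and let $D_a$, $a\in\mathbb Z/d\mathbb Z$, be its cyclic classes. Let $\nu=d\pi\one_{D_0}$ be $\pi$ conditioned on $D_0$, so that $\nu=\pi$ in the aperiodic case. A \emph{model} is a triple $\theta=(\alpha,p,\nu)$ of this form. When we analyze an estimator, we condition on the cyclic class of $Y_0$ and call it $D_0$, so that $Y_0\sim\nu$. The model $\theta_n$ is $\theta$ with $\alpha_k$ replaced by $n_k/n$.

\subsection{Collision patterns}

A \emph{pattern} $T$ of \emph{order} $s$ is a tree on $[s]$, together with an integer \emph{offset} $a(e,i)\ge0$ for each edge $e$ and each endpoint $i$ of $e$. We call the vertices \emph{strands}. A strand stands for a short piece of trajectory, and an edge says that two pieces visit the same state at the given offsets. The \emph{density} of $T$ is
\begin{equation}\label{eq:tau}
\tau_T(\theta)=\EE\,\Phi_T,\qquad
\Phi_T=\prod_{e=\{i,j\}}\frac{\one\{Y^i_{a(e,i)}=Y^j_{a(e,j)}\}}{\alpha_{Y^i_{a(e,i)}}},
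\end{equation}
where $Y^1,\dots,Y^s$ are independent chains with matrix $p$ started from $\nu$.

\begin{definition}\label{def:index}
Two models \emph{agree to order $m$} if they give the same density to every pattern of order at most $m$. The \emph{collision index} $m(\theta)$ is the least $m$ such that no model with fewer clusters agrees with $\theta$ to order $m$. It is $\infty$ if there is no such $m$.
\end{definition}

All models agree to order one, so $m(\theta)\ge2$ when $K\ge2$. Adding one to all offsets has the same effect as replacing $\nu$ by $\nu p$, so $m(\theta)$ depends only on $(\alpha,p)$. The pattern of order two with offsets $0$ and $a$ has positive density if and only if $d$ divides $a$. Hence \emph{models that agree to order two have the same period}. If $p$ is aperiodic, the star whose central strand has offsets $a_1,\dots,a_j$ has order $j+1$ and density
\begin{equation}\label{eq:star}
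\EE[w_{Y_{a_1}}\cdots w_{Y_{a_j}}].
\end{equation}
This does not depend on the offsets of the leaves, which we take to be zero.

To estimate densities we use the first $\ell=\min\{\ell_n,n\}$ steps, and we put
\[
\mu_s=\ell^s/n^{s-1}.
\]
Given a \emph{spacing} $q$ larger than all offsets of $T$, let $b=\lfloor\ell/(sq)\rfloor$ and $I_i=\{qj:(i-1)b\le j<ib\}$. Define
\begin{equation}\label{eq:tauhat}
\hat\tau_T=\frac{n^{s-1}}{b^s}\sum_{t\in I_1\times\dots\times I_s}\ \prod_{e=\{i,j\}}\one\{X_{t_i+a(e,i)}=X_{t_j+a(e,j)}\}.
\end{equation}
Summing from the leaves to the root computes this in $O(\ell\ln\ell)$ operations.

\subsection{Asymptotic notation}

Limits are taken as $n\to\infty$. ``With high probability'' (whp) means with probability tending to one, for every sequence of assignments $\sigma$ with the given cluster sizes. The positive constants $c,C$ depend only on the models under discussion and on the rounding constant in Assumption~\ref{as:1}. They may change from line to line.

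\section{The algorithm}

Step~1 is a simple estimator that is already optimal for almost every BMC with $K\ge3$. Steps~2 and~3 together are optimal for every BMC. All proofs are in Appendix~\ref{app}.

\subsection{Step 1: Singular value thresholding on a Hankel matrix}

Let $p$ be aperiodic, and let $T_j$ be the star with offsets $0,j$. It has order three for every $j$, and density $h_j=\langle w,p^jw\rangle$. Consider
\begin{equation}\label{eq:hankel}
H_R(\theta)=(h_{i+j})_{0\le i,j<R}=UV,
\end{equation}
where $U$ has rows $(\pi w)^\intercal p^i$ and $V$ has columns $p^jw$. This matrix has rank at most $K$.

\begin{algorithm}[Hankel estimate]\label{alg:han}
Set $R=\lceil\ln\mu_3\rceil$. Compute $\hat H=(\hat\tau_{T_{i+j}})_{0\le i,j<R}$ with spacing $2R$. Return the number $\Khan$ of singular values of $\hat H$ that exceed $\mu_3^{-1/4}$.
\end{algorithm}

The sum in \eqref{eq:tauhat} for $T_j$ is $\sum_{t\in I_2}N_1(X_t)N_3(X_{t+j})$, where the central strand has label $2$ and $N_i(x)$ counts the times in $I_i$ at which $x$ is visited. The whole algorithm therefore takes $O(\ell\ln\ell)$ operations.

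\subsubsection{Consistency result}

Call $\theta$ \emph{generic} if $p$ has positive entries, $w$ has distinct entries, and $\det H_K(\theta)\ne0$.

\begin{proposition}\label{prop:han}
If $p$ is aperiodic, $\det H_K(\theta)\neq0$ and $\ell_n=\omega(n^{2/3})$, then $\Khan=K$ whp. For each $K$, the generic parameters form an open set of full Lebesgue measure.
\end{proposition}

\subsubsection{Limitations}

If $p$ has equal rows, then $H_R$ has rank at most two. If $\pi=\alpha$, then $w=\one$ and the rank is one. The first situation calls for patterns of higher order, and the second for a trajectory of linear length. The next two steps treat these in turn.

\subsection{Step 2: Fitting the pattern densities}

For real $R\ge1$, let $\Theta_k(R)$ be the set of models with $k$ clusters in which $\alpha_i\ge1/R$ for all $i$, and $(p^{dk^2})_{ij}\ge1/R$ whenever $i,j$ lie in the same cyclic class. Here $d$ is the period of the model in question.

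The algorithm has one setting $m_n$, chosen from the sequence $(\ell_n)$ alone. If $\mu_2\not\to\infty$, we skip this step and put $\Kfit=1$. Otherwise let $m^*=\sup\{m:\mu_m\to\infty\}$. If $m^*<\infty$, take $m_n=m^*$. If $m^*=\infty$, let $m_n$ be the largest $m\le n$ with $\mu_m\ge\sqrt n$; then $m_n\to\infty$, because $\mu_m^2=n\mu_{2m}$. In both cases $\mu:=\mu_{m_n}\to\infty$.

\begin{algorithm}[Smallest fitting model]\label{alg:fit}\leavevmode
\begin{enumerate}[nosep]
\item Set $R=\lfloor(\ln\mu)^{1/4}\rfloor$. Let $\mathcal T$ be the set of patterns with order at most $\min\{m_n,R\}$ and offsets less than $R$.
\item Compute $\hat\tau_T$ with spacing $R!$ for all $T\in\mathcal T$.
\item Return the least $\Kfit=k\le R$ for which some $\theta'\in\Theta_k(R)$ satisfies $\max_{T\in\mathcal T}|\hat\tau_T-\tau_T(\theta')|\le\mu^{-1/4}$. Return $1$ if there is none.
\end{enumerate}
\end{algorithm}

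\subsubsection{Consistency result}

\begin{proposition}\label{prop:fit}
For every model, $\Kfit\le K$ whp. If $m=m(\theta)<\infty$ and $\ell_n=\omega(n^{1-1/m})$, then $\Kfit=K$ whp. The algorithm can be run in time $\ell^{1+o(1)}$.
\end{proposition}

\subsection{Step 3: Density-based clustering with a certificate}

This step uses the entire trajectory. Let $\hat W_{xy}=(n^2/\ell_n)\sum_{t<\ell_n}\one\{X_t=x,X_{t+1}=y\}$. For an $n\times n$ matrix $A$ define
\[
\|A\|_2^2=\frac1{n^2}\sum_{x,y}A_{xy}^2,\qquad
\|A\|_\square=\frac1{n^2}\max_{u,v\in[-1,1]^n}u^\intercal Av,\qquad
\|A\|_G=\frac1{n^2}\max\sum_{x,y}A_{xy}\,u_x\cdot v_y,
\]
where the last maximum is over unit vectors $u_x,v_y\in\RR^{2n}$. The norm $\|\cdot\|_G$ is the value of a semidefinite program, and Grothendieck's inequality gives $\|A\|_\square\le\|A\|_G\le2\|A\|_\square$; see \cite{AN}.

A \emph{$k$-block matrix} $B$ takes a constant value $B(i,j)$ on each $A_i\times A_j$, for a partition $A_1,\dots,A_k$ of $[n]$. For $k\ge2$ put
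\[
\gap(B)=\frac12\Bigl(\frac{\min_i|A_i|}{kn}\Bigr)^2\min_{i\ne j}\max_l\max\bigl\{|B(i,l)-B(j,l)|,\,|B(l,i)-B(l,j)|\bigr\}.
\]

\begin{algorithm}[Certified density-based estimate]\label{alg:den}
Set $\eta=8\sqrt{n/\ell_n}$ and $r=\eta^{1/4}$.
\begin{enumerate}[nosep]
\item By semidefinite programming, find $W'$ with $\|W'-\hat W\|_G\le2\eta$ and
$\|W'\|_2^2\le\eta+\min\{\|A\|_2^2:\|A-\hat W\|_G\le\eta\}$.
\item Embed each state $x$ as $Z_x=n^{-1/2}(W'_{x,\cdot},W'_{\cdot,x})\in\RR^{2n}$. Call $x$ \emph{dense} if at least $rn$ states lie within distance $r$ of it.
\item Greedily select a maximal set of dense states with mutual distances greater than $3r$. Let $k$ be its size. If $k\le1$, return $\Kden=1$.
\item Assign each state to the nearest selected state. Let $B$ be the $k$-block matrix obtained by averaging $\hat W$ over this partition.
\item Compute $g$ with $\|\hat W-B\|_G\le g\le\|\hat W-B\|_G+\eta$. Return $\Kden=k$ if $g+\eta<\gap(B)$, and $\Kden=1$ otherwise.
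\end{enumerate}
\end{algorithm}

\subsubsection{Consistency result}

\begin{proposition}\label{prop:den}
For every BMC and every path length, $\PP[\Kden>K]\le(4/e^2)^n$. If $I(\alpha,p)>0$, then there is $C=C(\alpha,p)$ such that $\Kden=K$ whp whenever $\ell_n\ge Cn$.
\end{proposition}

\subsection{The optimal path length}

Neither $\Kfit$ nor $\Kden$ overestimates, so we may take the larger of the two. Propositions~\ref{prop:fit} and~\ref{prop:den} then give our improvement of \cite[Theorem 3.3]{VCS}.

\begin{theorem}\label{thm:upper}
Let $\hat K=\max\{\Kfit,\Kden\}$. For every model and every sequence $(\ell_n)$, $\hat K\le K$ whp. If $I(\alpha,p)>0$, then $\hat K=K$ whp in each of the following cases:
\begin{enumerate}[label=(\alph*),nosep]
\item $m=m(\theta)<\infty$ and $\ell_n=\omega(n^{1-1/m})$;
\item $\ell_n\ge C(\alpha,p)\,n$.
\end{enumerate}
\end{theorem}

A converse must involve a second model, because a constant estimator is correct for any single one. Let $\PP_\theta$ be the law of the stationary trajectory when $\sigma$ is uniform among the assignments with the given cluster sizes. Whatever holds whp in our sense also holds with probability tending to one under $\PP_\theta$.

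\begin{theorem}\label{thm:lower}
Let $\theta$ have $K\ge2$ clusters and let $m=m(\theta)$. There is a model $\theta'$ without twins, and with $K'<K$ clusters, such that for every estimator $\tilde K$ the quantity
\[
\mathrm{err}=\liminf_{n\to\infty}\bigl(\PP_\theta[\tilde K\ne K]+\PP_{\theta'}[\tilde K>K']\bigr)
\]
satisfies the following.
\begin{enumerate}[label=(\alph*),nosep]
\item If $\ell_n=o(n^{1-1/m})$, where $1/\infty=0$, then $\mathrm{err}\ge1$.
\item If $m<\infty$ and $\ell_n=O(n^{1-1/m})$, then $\mathrm{err}>0$.
\item If $m=\infty$ and $\ell_n\le c(\alpha,p)\,n$, then $\mathrm{err}\ge1/2$.
\end{enumerate}
The same statements hold along subsequences.
\end{theorem}

In particular, when $m<\infty$, an estimator that is consistent at both $\theta$ and $\theta'$ can exist only if $\ell_n=\omega(n^{1-1/m})$.

It remains to evaluate the index. Call a partition of $[K]$ \emph{equitable} if the space of vectors that are constant on its parts contains $w$ and every $\one_{D_a}$, and is invariant under both $p$ and $p^*$. For example, if $p$ is aperiodic and $\pi=\alpha$, then the partition with one part is equitable.

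\begin{theorem}\label{thm:index}\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item $m(\theta)=\infty$ if and only if there is an equitable partition with fewer than $K$ parts. In that case a single model with fewer clusters agrees with $\theta$ to all orders.
\item If $\theta$ is generic, then $m(\theta)=2$ for $K=2$, and $m(\theta)=3$ for every $K\ge3$.
\item For every $K\ge3$ there are models with $K$ clusters and index $2K-3$, and others with index $2K-2$.
\end{enumerate}
\end{theorem}

\subsection{(Optional) Step 4: Estimating the parameters}

Patterns of one order higher determine a generic model completely.

\begin{algorithm}[Parameter estimate]\label{alg:par}
Let $i,j$ range over $0,\dots,\Khan-1$ and use spacing $2\Khan$.
\begin{enumerate}[nosep]
\item Form the matrices $H,H',H''$ whose $(i,j)$ entries are $\hat\tau_T$ for the stars with offsets $(0,i+j)$, $(0,i+j+1)$ and $(0,i,i+j)$, respectively.
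\item Compute the eigenvalues $\hat w_k$ and spectral projections $E_k$ of $H^{-1}H''$.
\item Put $f_{kl}=(HE_kH^{-1}H'E_l)_{00}/(\hat w_k\hat w_l)$ and $\hat\pi_k=\sum_lf_{kl}$. Return $\hat p_{kl}=f_{kl}/\hat\pi_k$ and $\hat\alpha_k=\hat\pi_k/\hat w_k$.
\end{enumerate}
The output is arbitrary if one of these operations is undefined.
\end{algorithm}

\begin{theorem}\label{thm:param}
If $\theta$ is generic and $\ell_n=\omega(n^{3/4})$, then after relabeling the clusters,
\[
\|\hat\alpha-\alpha\|+\|\hat p-p\|=O_\PP(\mu_4^{-1/2})=o_\PP(1).
\]
Conversely, let $K\ge3$. For almost every $\theta$ there is a generic $\theta'$ with $K$ clusters, not a relabeling of $\theta$, such that $\limsup\dTV(\PP_\theta,\PP_{\theta'})<1$ along any subsequence on which $\ell_n=O(n^{3/4})$.
\end{theorem}

\subsection{Discussion}

\subsubsection{On the initial state}
The consistency results hold for any initial state once $X_0$ is discarded. Indeed, the law of $X_1,X_2,\dots$ has density at most $1/\min_k\pi_k$ with respect to the stationary law.

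\subsubsection{What is not settled}
As in \cite{VCS}, the results are asymptotic with $K,\alpha,p$ fixed. Hankel matrices can be badly conditioned, and $R$ grows very slowly in Algorithm~\ref{alg:fit}, so we make no claim about performance at moderate $n$. When $m=\infty$ we determine the order of the threshold, but not the best constants $c$ and $C$.

\begin{thebibliography}{99}\small
\bibitem{SPY} J. Sanders, A. Prouti\`ere and S.-Y. Yun. Clustering in block Markov chains. \emph{Ann. Statist.} 48, 2020.
\bibitem{VCS} T. van Vuren, T. Cronk and J. Sanders. Estimating the number of clusters of a Block Markov Chain. arXiv:2407.18287, 2024.
\bibitem{SS} J. Sanders and A. Senen-Cerda. Spectral norm bounds for block Markov chain random matrices. \emph{Stochastic Process. Appl.} 158, 2023.
\bibitem{YP} S.-Y. Yun and A. Prouti\`ere. Optimal cluster recovery in the labeled stochastic block model. \emph{NeurIPS}, 2016.
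\bibitem{AN} N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. \emph{SIAM J. Comput.} 35, 2006.
\bibitem{GV} O. Gu\'edon and R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. \emph{Probab. Theory Related Fields} 165, 2016.
\bibitem{BCL} P. Bickel, A. Chen and E. Levina. The method of moments and degree distributions for network models. \emph{Ann. Statist.} 39, 2011.
\bibitem{Dvorak} Z. Dvo\v r\'ak. On recognizing graphs by numbers of homomorphisms. \emph{J. Graph Theory} 64, 2010.
\bibitem{DGR} H. Dell, M. Grohe and G. Rattan. Lov\'asz meets Weisfeiler and Leman. \emph{ICALP}, 2018.
\bibitem{GR} J. Greb\'ik and I. Rocha. Fractional isomorphism of graphons. \emph{Combinatorica} 42, 2022.
\bibitem{FLS} M. Freedman, L. Lov\'asz and A. Schrijver. Reflection positivity, rank connectivity, and homomorphism of graphs. \emph{J. Amer. Math. Soc.} 20, 2007.
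\bibitem{LQZC} J. Liu, D. Qiao, Y. Zhang and X. Chen. Pair-dependent judge errors change the minimax rate of semantic entropy. arXiv:2610.39196, 2026.
\bibitem{Nummelin} E. Nummelin. A splitting technique for Harris recurrent Markov chains. \emph{Z. Wahrsch. Verw. Gebiete} 43, 1978.
\bibitem{ABT} R. Arratia, A. Barbour and S. Tavar\'e. \emph{Logarithmic Combinatorial Structures: A Probabilistic Approach}. EMS, 2003.
\bibitem{RRSS} S. Raskhodnikova, D. Ron, A. Shpilka and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. \emph{SIAM J. Comput.} 39, 2009.
\bibitem{Valiant} P. Valiant. Testing symmetric properties of distributions. \emph{SIAM J. Comput.} 40, 2011.
\bibitem{HKZ} D. Hsu, S. Kakade and T. Zhang. A spectral algorithm for learning hidden Markov models. \emph{J. Comput. System Sci.} 78, 2012.
\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
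\bibitem{Renegar} J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. \emph{J. Symbolic Comput.} 13, 1992.
\end{thebibliography}

\appendix
\section{Remaining proofs}\label{app}

\subsection{Analyzing Algorithms \ref{alg:han} and \ref{alg:fit}}

Both analyses rest on the following bound.

\begin{lemma}\label{lem:conc}
Let $n$ be large. Let $T$ have order $s$, and let $q\le\ell/s$ be a multiple of $d$ that exceeds all offsets of $T$. Then, with $C$ independent of $T$ and $q$,
\[
\EE\bigl(\hat\tau_T-\tau_T(\theta_n)\bigr)^2\le(Csq)^s/\mu_s .
\]
\end{lemma}

\begin{proof}
Let $A$ be a constant with $n/n_k\le A$ for all $k$. The \emph{windows} $\{t,\dots,t+q-1\}$, $t\in\bigcup_iI_i$, are disjoint. Write $\xi_t$ for the product of indicators in \eqref{eq:tauhat}.

We first condition on $Y$. For tuples $t,t'$ let $J=\{i:t_i=t_i'\}$. If $J=\emptyset$, then $\xi_t$ and $\xi_{t'}$ are independent. Otherwise root $T$ at an element of $J$. Reveal the states in the windows of $t$ from the root outwards, and then in the remaining windows of $t'$ in the same order. For $\xi_t\xi_{t'}=1$, each of these $2s-|J|$ windows except the first must show an already determined state at a prescribed offset. This has probability at most $(A/n)^{2s-|J|-1}$. At most $b^{2s-|J|}$ pairs have a given $J$, and $b\le n$. Therefore
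\[
\operatorname{Var}(\hat\tau_T\mid Y)\le A^{2s}\sum_{J\ne\emptyset}\frac{n^{|J|-1}}{b^{|J|}}\le(2A^2)^s\frac{n^{s-1}}{b^s}.
\]

The same order of revealing shows that $\EE[\hat\tau_T\mid Y]=(P_1\otimes\dots\otimes P_s)(\Phi_T)$. Here $P_i$ is the empirical law of the color sequences in the windows of $I_i$, and $\Phi_T\le A^s$ is formed with $\theta_n$. Let $P$ be the law of $(Y_0,\dots,Y_{q-1})$. Telescoping gives
\[
\EE[\hat\tau_T\mid Y]-\tau_T(\theta_n)=\sum_{i=1}^s(P_i-P)(f_i),
\]
where $f_i$ is $\Phi_T$ integrated against $P_j$ in the coordinates $j<i$ and against $P$ in the coordinates $j>i$. The function $f_i$ is determined by the colors before $I_i$. Since $d$ divides $q$, the conditional law of a window, given the colors up to the end of the window $j$ places earlier, is within $Ce^{-cj}$ of $P$ in total variation. Expanding the square gives $\EE[((P_i-P)(f_i))^2]\le CA^{2s}/b$. The lemma follows because $1/b\le n^{s-1}/b^s$ and $b\ge\ell/(2sq)$.
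\end{proof}

\subsubsection{Proof of Proposition \ref{prop:han}}

By Lemma~\ref{lem:conc}, $\EE\|\hat H-H_R(\theta_n)\|_{\mathrm F}^2\le CR^5/\mu_3=o(\mu_3^{-1/2})$. So whp each singular value of $\hat H$ is within $\mu_3^{-1/4}$ of the corresponding one of $H_R(\theta_n)$. The latter matrix has rank at most $K$. Its $K$th singular value is at least that of its submatrix $H_K(\theta_n)$, which has a positive limit. Hence $\Khan=K$ whp.

The pairs $(\alpha,p)$ with positive entries form an open convex set of dimension $K^2-1$. On this set $\det H_K$ and the differences $w_i-w_j$ are rational functions, so it suffices to exhibit one generic point. Take $p$ positive and symmetric, with distinct eigenvalues $x_1,\dots,x_K$. Take $w>0$ with distinct entries and orthogonal to no eigenvector, and scale it so that $\alpha=\pi/w$ sums to one. Then $h_j=\sum_ic_ix_i^j$ with all $c_i>0$, and $\det H_K=\prod_ic_i\prod_{i<j}(x_i-x_j)^2\ne0$. \qed

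\subsubsection{Proof of Proposition \ref{prop:fit}}

Fix $k$ and an ordered partition $D_0,\dots,D_{d-1}$ of $[k]$. Consider the following conditions on a probability vector $\alpha$, a stochastic matrix $p$ and a probability vector $\nu$ on $D_0$: the matrix $p$ leads from $D_a$ only to $D_{a+1}$, $\nu p^d=\nu$, and the inequalities defining $\Theta_k(R)$ hold. These closed polynomial conditions force $p$ to be irreducible with these cyclic classes. Hence $\Theta_k(R)$ is compact, and $\{(\theta',R):\theta'\in\Theta_k(R)\}$ is semialgebraic. By Wielandt's bound, the $k^2$th power of a primitive matrix of size at most $k$ is positive. So $\theta_n\in\Theta_K(R)$ for large $n$.

For large $n$ we also have $R\ge K\ge d$ and $R\cdot R!\le\mu\le\ell$. Moreover $|\mathcal T|\le R^{4R}$, and $\mu_s\ge\mu$ for $s\le m_n$. Lemma~\ref{lem:conc} gives
\begin{equation}\label{eq:unif}
\PP\Bigl[\max_{T\in\mathcal T}|\hat\tau_T-\tau_T(\theta_n)|>\mu^{-1/4}\Bigr]\le R^{4R}(CR\cdot R!)^R\mu^{-1/2}\to0 .
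\end{equation}
Thus $\theta_n$ fits, and $\Kfit\le K$, whp.

Now let $K\ge2$, $m=m(\theta)<\infty$ and $\mu_m\to\infty$, so that $m_n\ge m$ eventually. For each $k<K$, the differences $\tau_T(\theta')-\tau_T(\theta)$ are polynomials in the entries of $p'$, $\nu'$ and $1/\alpha'$. By Hilbert's basis theorem, the ideal generated by those of order at most $m$ is generated by finitely many of them. So there is a finite set $\mathcal T_0$ of patterns of order at most $m$ on which no model with fewer than $K$ clusters agrees with $\theta$. By compactness,
\[
\delta(R)=\min_{k<K}\ \min_{\theta'\in\Theta_k(R)}\ \max_{T\in\mathcal T_0}|\tau_T(\theta')-\tau_T(\theta)|>0 .
\]
The function $1/\delta$ is semialgebraic by the Tarski--Seidenberg theorem. A semialgebraic function on a half-line is eventually bounded by a power of its argument \cite[Proposition 2.6.1]{BCR}. So $\delta(R)\ge R^{-C}$ for large $R$.

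Eventually $\mathcal T_0\subseteq\mathcal T$. If both $\theta_n$ and a model with fewer clusters fit, then $R^{-C}\le2\mu^{-1/4}+O(1/n)$. This fails for large $n$, because $R\le\ln\mu$ and $\mu\le n$. Hence $\Kfit=K$ whp.

As for the running time, there are $\mu^{o(1)}$ counts to compute. Line~3 consists of $R^{O(R)}$ systems, each of $R^{O(R)}$ polynomial inequalities of degree $R^{O(1)}$ in $O(R^2)$ variables. Feasibility of $N$ inequalities of degree $D$ in $v$ variables is decidable in time $(ND)^{O(v)}$ times a polynomial in the bit length \cite{Renegar}. Here $(ND)^{O(v)}=\exp(O(R^3\ln R))=\mu^{o(1)}$. \qed

\subsection{Analyzing Algorithm \ref{alg:den}}

We prove Proposition~\ref{prop:den} in three parts. Let $W=\EE[\hat W\mid Y]$, which is a $K$-block matrix for the true partition.

\subsubsection{Concentration in the cut norm}

Fix $u,v\in\{\pm1\}^n$ and condition on $Y$. The sum $\sum_tu_{X_t}v_{X_{t+1}}$ changes by at most $4$ when one $X_t$ changes, and by at most $2$ if $t\in\{0,\ell_n\}$. By the bounded differences inequality, it exceeds its mean by $4\sqrt{n\ell_n}$ with probability at most $e^{-2n}$. A union bound and Grothendieck's inequality show that, with probability at least $1-(4/e^2)^n$,
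\begin{equation}\label{eq:cut}
\|\hat W-W\|_G\le2\|\hat W-W\|_\square\le\eta .
\end{equation}
We work on this event.

\subsubsection{The certificate prevents overestimation}

Suppose that $B$ has $k>K$ parts $A_1,\dots,A_k$. Each $A_i$ has a subset $A_i'$ of size at least $|A_i|/k$ inside one true cluster. Two of these subsets, say $A_i'$ and $A_j'$, lie in the same cluster. For every $l$, $W$ is then constant on $(A_i'\cup A_j')\times A_l'$. On one of $A_i'\times A_l'$ and $A_j'\times A_l'$, the matrix $B-W$ is therefore a constant of modulus at least $|B(i,l)-B(j,l)|/2$. The same holds for columns. Testing against indicator vectors gives $\gap(B)\le\|B-W\|_\square\le g+\eta$, so line~5 returns $1$.

\subsubsection{The certificate is met when \texorpdfstring{$\eta$}{eta} is small}

Let $\ell_n\ge n$. By the ergodic theorem, $W(i,j)\to w_ip_{ij}/\alpha_j$ in probability. If two clusters had equal rows and equal columns in the limit, then summing the rows against $\alpha$ would give them equal $w$, and they would be twins. So whp the entries of $W$ are at most $C$, and the points $z_1,\dots,z_K$ obtained by embedding $W$ as in line~2 are at mutual distance at least $c$. These constants do not depend on $\eta$.

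By \eqref{eq:cut}, $\|W'\|_2^2\le\|W\|_2^2+\eta$ and $\|W'-W\|_\square\le3\eta$. Since $W$ is a combination of $K^2$ indicators of rectangles with bounded coefficients,
\[
\|W'-W\|_2^2=\|W'\|_2^2-\|W\|_2^2+\frac2{n^2}\sum_{x,y}(W-W')_{xy}W_{xy}\le C\eta .
\]
Call $x$ \emph{good} if $|Z_x-z_{\sigma(x)}|\le r/2$. As $\sum_x|Z_x-z_{\sigma(x)}|^2=2n\|W'-W\|_2^2$, all but $Cr^2n$ states are good.

Let $\eta$ be smaller than a suitable constant. Then every good state is dense. Every dense state is within $r$ of a good one, and hence within $3r/2$ of some $z_k$. Dense states near the same $z_k$ are thus at distance at most $3r$, and those near different ones are at distance greater than $3r$. Line~3 therefore selects exactly one state near each $z_k$, and line~4 classifies all good states correctly.

Each estimated cluster now has at least $cn$ states and differs from a true cluster in at most $Cr^2n$ states. By \eqref{eq:cut}, the averages of $\hat W$ and $W$ over an estimated block differ by at most $C\eta$. Hence $|B(i,j)-W(i,j)|\le Cr^2$ after relabeling. It follows that $\gap(B)\ge c$ if $K\ge2$, and that
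\[
g\le2\eta+n^{-2}\sum_{x,y}|B_{xy}-W_{xy}|\le Cr^2 .
\]
So $\Kden=K$ once $\eta$ is below a constant, that is, once $\ell_n\ge Cn$. \qed

\subsection{Analyzing the collision index}

\subsubsection{Proof of Theorem \ref{thm:index}(a)}

A \emph{rooted pattern} is a pattern with a distinguished strand $i$ and a distinguished offset $a\ge0$. Its \emph{message} is the vector $\psi(k)=\alpha_k^{-1}\EE[\one\{Y^i_a=k\}\Phi_T]$. Then $\tau_T=\sum_k\alpha_k\psi(k)$, and
\begin{equation}\label{eq:message}
\psi(k)=d\,w_k\one\{k\in D_a\}\;\EE\Bigl[\prod_j\psi_j(Y_{a_j})\Bigm|Y_a=k\Bigr].
\end{equation}
Here $j$ runs over the edges at the root strand, $a_j$ is the offset of edge $j$ on that strand, and $\psi_j$ is the message of the subtree rooted at the other end of the edge. By the Markov property, the conditional expectation is obtained from the $\psi_j$ by taking products, applying $p$ for times after $a$, and applying $p^*$ for times before $a$.

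Take an equitable partition, and let $\mathcal A$ be its space of vectors. Define a quotient model whose clusters are the parts, by summing $\alpha$ and $\nu$ over parts and restricting $p$ to $\mathcal A$. It is irreducible, its stationary law is $\pi$ summed over parts, and its cyclic classes are the images of the $D_a$. Its vector $w$ and matrix $p^*$ are the restrictions of the original ones. By induction on \eqref{eq:message}, all messages lie in $\mathcal A$ and coincide with those of the quotient. The two models therefore agree to all orders.

Conversely, let $\mathcal M$ be the linear span of all messages. Joining the roots of two rooted patterns by an edge multiplies their messages, so $\mathcal M$ is closed under products. By \eqref{eq:message} it contains each $w\one_{D_a}$, and if it contains $\psi$ then it contains $w\,p\psi$ and $w\,p^*\psi$. It contains all polynomials in $w$ without constant term, and hence $\one$ and $1/w$, because $w>0$. So $\mathcal M$ is a unital subalgebra of $\RR^K$ that contains $w$ and the $\one_{D_a}$ and is invariant under $p$ and $p^*$. That is, $\mathcal M$ is the space of an equitable partition.

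If that partition has $K$ parts, choose rooted patterns whose messages $\psi_1,\dots,\psi_K$ form a basis. In every model, the entries of the matrix $(\sum_k\alpha_k\psi_i(k)\psi_j(k))_{i,j}$ are densities of fixed patterns, and its rank is at most the number of clusters. For $\theta$ the rank is $K$. Hence $m(\theta)<\infty$. \qed

\medskip
Twins have equal $w$, equal rows in $p$, equal rows in $p^*$, and the same cyclic class. Merging two twins is therefore an equitable partition, and it preserves all densities.

\subsubsection{Proof of Theorem \ref{thm:index}(b) and (c)}

All models constructed here are aperiodic, and so is any model that agrees with one of them to order two. We may thus use \eqref{eq:star} for competing models as well.

\paragraph{Generic models.}
Every pattern of order two has density $\sum_k\pi_k^2/\alpha_k$. This equals $1$ for the model with one cluster and exceeds $1$ if $w$ is not constant, which settles $K=2$. The two-cluster model with all $p'_{ij}=1/2$ and $\alpha'=(a,1-a)$ gives the density $1/(4a(1-a))$, which takes every value in $[1,\infty)$. So $m(\theta)\ge3$ when $K\ge3$. A model that agrees with $\theta$ to order three has the same nonsingular $H_K$, and has at least $K$ clusters by \eqref{eq:hankel}.

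\paragraph{Index $2K-2$.}
Let $p_{ij}=\pi_j$, let $w$ have distinct entries, and put $\mathfrak m_j=\sum_k\alpha_kw_k^j$. In a model with equal rows, the density of a pattern of order $s$ is a product of moments $\mathfrak m_j$ with $j\le s$. Gaussian quadrature gives $K-1$ positive nodes $w'_k$ and positive weights $\alpha_k'$ with the same moments $\mathfrak m_0,\dots,\mathfrak m_{2K-3}$. Since $\mathfrak m_0=\mathfrak m_1=1$, setting $p'_{ij}=\alpha'_jw'_j$ defines a model, and it agrees with $\theta$ to order $2K-3$.

In any aperiodic model, $\mathfrak m_j$ is the density of a star of order $j$ for $j\ge1$, and $(\mathfrak m_{i+j})_{0\le i,j<K}$ has rank at most the number of clusters. For $\theta$ this rank is $K$. Hence $m(\theta)=2K-2$.

\paragraph{Index $2K-3$.}
Put $r=K-2$, and choose $\alpha,\pi$ so that $w$ takes exactly $r+1$ values. Let $u$ be the sum of the monic orthogonal polynomial of degree $r$ in $w$ and a nonzero vector orthogonal to all functions of $w$. Then $\langle u,w^j\rangle=0$ for $j<r$, $\langle u,w^r\rangle\neq0$, and $u$ is not a function of $w$. For small $\delta>0$ let $p_{ij}=\pi_j(1+\delta u_iu_j)$, which is reversible with stationary law $\pi$.

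Draw the strands of a pattern of order $s$ as paths, and identify the times joined by its edges. This gives a tree. If its vertex $x$ consists of $j_x$ identified times, then $\sum_x(j_x-1)=s-1$ and
\[
\tau_T=\sum_{(k_x)}\ \prod_x\alpha_{k_x}w_{k_x}^{j_x}\prod_{x\sim y}(1+\delta u_{k_x}u_{k_y}).
\]
Expand the last product. A nonempty set of edges has at least two leaves. A leaf $x$ contributes the factor $\langle u,w^{j_x-1}\rangle$, which vanishes unless $j_x-1\ge r$. So for $s\le2r$ the density is the same as at $\delta=0$. The model with $\delta=0$ has twins, which can be merged. Hence $m(\theta)\ge2r+1$.

Now consider the $K\times K$ matrix with entries $\langle(p^*)^aw^i,p^bw^j\rangle$, where $(i,a)$ and $(j,b)$ range over $(0,0),\dots,(r,0),(r,1)$. In any aperiodic model these are densities of stars of order at most $2r+1$, and the rank is at most the number of clusters. For $\theta$ it is the Gram matrix of $\one,w,\dots,w^r,pw^r$. These vectors are independent, because $pw^r=\langle\one,w^r\rangle\one+\delta\langle u,w^r\rangle u$. Hence $m(\theta)=2r+1=2K-3$. \qed

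\subsection{Models that agree are indistinguishable}

All our lower bounds come from the following proposition.

\begin{proposition}\label{prop:tv}
Let $2\le m\le\infty$, let $\theta$ and $\theta'$ agree to every order less than $m$, and let $\ell_n=o(n)$. Then, with $\mu_\infty=0$,
\[
\dTV(\PP_\theta,\PP_{\theta'})\le1-\exp(-C\mu_m)+o(1).
\]
\end{proposition}

The distance is nondecreasing in $\ell=\ell_n$, so we may assume that $\ell\ge n^{1/4}$. We will cut the trajectory into short runs, and show that repeated states glue these runs into a forest that is asymptotically Poisson. The cuts are designed so that, once the colors are forgotten, the intensity of each tree is a power series whose coefficients are polynomials in the pattern densities.

\subsubsection{Cutting the trajectory}

Label the clusters so that $1\in D_0$. Fix a common multiple $L\ge2$ of the two periods and $\varepsilon\in(0,1)$ such that $(p^L)_{a1}(p^L)_{1b}\ge\varepsilon$ for all $a,b\in D_0$, in both models. We describe the construction for $\theta$.

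Run $Y$ from $\nu$. The multiples of $2L$ are \emph{heads}. Two consecutive heads and the $2L-1$ \emph{interior} times between them form a \emph{stretch}. Independently flag each stretch, with colors $y_0,\dots,y_{2L}$ say, with probability
\[
\varphi(y)=\one\{y_L=1\}\frac{\varepsilon\,\nu_{y_{2L}}}{(p^L)_{y_0,1}(p^L)_{1,y_{2L}}}.
\]
Given $y_0$, the probability of seeing $y$ and a flag is
\begin{equation}\label{eq:split}
\varepsilon\,\one\{y_L=1\}\,\frac{\prod_{t<L}p_{y_t,y_{t+1}}}{(p^L)_{y_0,1}}\cdot\nu_{y_{2L}}\frac{\prod_{L\le t<2L}p_{y_t,y_{t+1}}}{(p^L)_{1,y_{2L}}}.
\end{equation}
The two fractions are laws of bridges. So each stretch is flagged with probability $\varepsilon$ regardless of the past, and the midpoints of flagged stretches are regeneration times.

An \emph{excursion} is the color sequence from one regeneration time up to, but not including, the next. Let $\chi$ be its law. Its length is $2L$ times a geometric variable of mean $1/\varepsilon$. By the law of large numbers it contains on average $2L\pi_k/\varepsilon$ times of color $k$. Its two \emph{ends} are its first $L$ times and its last $L-1$ times. Concatenating independent excursions and deleting the first $L$ times gives the chain started from $\nu$.

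Let $w_*$ be twice the largest entry of $w$ in either model, and put
\[
\lambda=\frac{2L\ell}{\varepsilon n},\qquad\beta_k=\lambda\frac{n\pi_k}{n_k},\qquad u_k=n_ke^{-\beta_k},\qquad\rho=e^{-\lambda Lw_*},\qquad\kappa=\rho^2 .
\]
Note that $\lambda\to0$, and that $L,\varepsilon,\lambda,\rho,\kappa$ are the same for the two models.

Now concatenate $M\sim\mathrm{Poisson}(\ell)$ independent excursions, and give each time an independent uniform state of its color. A \emph{site} is the set of times at which one visited state occurs, and its \emph{degree} is its cardinality. A set of times is \emph{clean} if each of them forms a site of degree one. Independently declare each clean end $E$ \emph{free} with probability
\begin{equation}\label{eq:free}
\rho\exp\Bigl(\sum_{t\in E}\beta_{Y_t}\Bigr)\le1 .
\end{equation}
Other ends are not free. A junction between consecutive excursions is a \emph{cut} if both ends that meet there are free. The cuts divide the sequence into \emph{runs}.

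The \emph{configuration} $\omega$ records the excursions, the sites and the free ends. Suppose that it has $v_k$ sites and $t_k$ times of color $k$. Its probability is
\begin{equation}\label{eq:P}
\mathbf P(\omega)=\Po(\ell;M)\,\wt(\omega)\prod_k\frac{n_k(n_k-1)\cdots(n_k-v_k+1)}{n_k^{t_k}} .
\end{equation}
Here $\Po(x;j)=e^{-x}x^j/j!$, and $\wt(\omega)$ is the product of $\chi$ over the excursions and of the probabilities of the recorded statuses of the ends.

\subsubsection{Approximation by a Poisson forest}

A \emph{component} $\Gamma$ consists of $s\ge1$ labeled runs and a partition of their times into monochromatic sites. A run is now any finite sequence of excursions, with a status for each end, that has free outer ends and no internal cut. We require that free ends are clean. We also require that the bipartite multigraph of runs and sites, with one edge for each time, is a tree. Define $M$, $v_k$, $t_k$ and $\wt$ for components as above, and put $t=\sum_kt_k$. The tree property gives
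\begin{equation}\label{eq:euler}
\sum_{\text{sites}}(\deg-1)=t-\sum_kv_k=s-1 .
\end{equation}
Set
\[
\Lambda(\Gamma)=\frac{(\kappa\ell)^s}{s!}\,\wt(\Gamma)\prod_k\frac{u_k^{v_k}}{n_k^{t_k}},\qquad\Lambda[f]=\sum_\Gamma\Lambda(\Gamma)f(\Gamma).
\]

\begin{lemma}\label{lem:moments}
For large $n$,
\[
\Lambda[M]=\ell,\quad\Lambda[s]=\kappa\ell,\quad\Lambda[t_k]=n_k\beta_k,\quad\Lambda[v_k]=n_k-u_k .
\]
Moreover, $\Lambda[t^2]=O(\ell)$ and $\Lambda[(M-s)^2]=o(\ell)$.
\end{lemma}

\begin{proof}
We represent $\Lambda$ by a branching process. Draw a root excursion $e_0\sim\chi$, and extend it in both directions by independent excursions to an infinite line. Every time on the line is a new site. Each new site of color $k$ receives a Poisson process of children $(e,j)$ with intensity $\ell\chi(e)/n_k$, where $e$ is an excursion and $j$ is a time of color $k$ in $e$. The total intensity is $\beta_k$. The time $j$ joins the parent site. Each child is extended to a line in the same way, all its other times are new sites, and we iterate. Declare ends free by the rule \eqref{eq:free}. Let $\boldsymbol\Gamma$ be the connected part that contains $e_0$ after all cuts are severed.

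\emph{Size of $\boldsymbol\Gamma$.} Given its colors, an end $E$ that consists of new sites is clean with probability $\exp(-\sum_{t\in E}\beta_{Y_t})$. Such ends are therefore free independently with probability exactly $\rho$. Number the excursions of a line by $j\in\mathbb Z$, with $0$ the root or the attached child. Junctions not adjacent to excursion $0$ are cuts independently with probability $\kappa$. So excursion $j\ne0$ lies in the run of excursion $0$ with probability at most $(1-\kappa)^{|j|-1}$.

All excursion lengths have exponential tails uniformly in $n$, including the size-biased length of a child. The number of children of an excursion thus has fourth moment $O(\lambda)$. By the Minkowski and Cauchy--Schwarz inequalities, the length of the run has $L^2$ norm at most $C$, and its number of children has $L^2$ norm at most $C\lambda^{1/4}$. Let $x_g$ be the $L^2$ norm of the total length of the first $g$ generations of runs, maximized over starting from the root or from a child of any color. The conditional Minkowski inequality gives $x_{g+1}\le C+C\lambda^{1/4}x_g$. Hence $\EE\,t(\boldsymbol\Gamma)^2=O(1)$, and $\boldsymbol\Gamma$ is finite almost surely.

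\emph{Law of $\boldsymbol\Gamma$.} Let $\Gamma$ be a component with a distinguished excursion $e$, and let $\mathfrak a$ be the number of relabelings of the runs that preserve $(\Gamma,e)$. The probability that $(\boldsymbol\Gamma,e_0)$ equals $(\Gamma,e)$ up to labels is
\[
\frac1{\mathfrak a}\,\wt(\Gamma)\,\rho^{2s}\prod_{\text{sites}}e^{-\beta_k}\Bigl(\frac\ell{n_k}\Bigr)^{\deg-1}=\frac{s!\,\Lambda(\Gamma)}{\mathfrak a\,\ell},
\]
where $k$ is the color of the site and the equality uses \eqref{eq:euler}. The factor $\rho^{2s}$ is the probability that the $2s$ ends facing $\Gamma$ from outside are free. The factor $1/\mathfrak a$ collects the Poisson factorials of identical subtrees at a common site. There are $s!/\mathfrak a$ labeled versions of $(\Gamma,e)$. So for every $f\ge0$ that ignores labels,
\[
\sum_\Gamma\Lambda(\Gamma)\sum_{e\in\Gamma}f(\Gamma,e)=\ell\,\EE f(\boldsymbol\Gamma,e_0).
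\]

\emph{The identities.} The first three follow by taking $f$ to be $1$, the indicator that $e$ is last in its run, and the number of times of color $k$ in $e$. For the fourth, weight each such time by the reciprocal of the degree of its site. For a time in $e_0$ this degree is $1+\mathrm{Poisson}(\beta_k)$, whose reciprocal has mean $(1-e^{-\beta_k})/\beta_k$. Finally, $\Lambda[t^2]\le\ell\,\EE\,t(\boldsymbol\Gamma)^2$ and
\[
\Lambda[(M-s)^2]\le\ell\,\EE\bigl[\one\{e_0\text{ is not last in its run}\}\,t(\boldsymbol\Gamma)\bigr]\le C\ell\sqrt{1-\kappa}.\qedhere
\]
\end{proof}

Let $\mathbf Q$ be the law of the configuration obtained by sampling a Poisson process of components with intensity $\Lambda$, and concatenating all their runs in uniformly random order.

\begin{lemma}\label{lem:poisson}
$\dTV(\mathbf P,\mathbf Q)\to0$.
\end{lemma}

\begin{proof}
Let $\omega$ be in the support of $\mathbf Q$, with $s$ runs forming components $\Gamma_1,\dots,\Gamma_j$ of $s_1,\dots,s_j$ runs. Generate the Poisson process as a list of independent components of Poisson length. Then $\omega$ arises from $j!\prod_is_i!$ pairs of a list and an ordering of its runs. Each pair has probability $e^{-\Lambda[1]}\prod_i\Lambda(\Gamma_i)/(j!\,s!)$. Thus
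\[
\mathbf Q(\omega)=e^{-\Lambda[1]}\frac{(\kappa\ell)^s}{s!}\wt(\omega)\prod_k\frac{u_k^{v_k}}{n_k^{t_k}} .
\]
By \eqref{eq:euler} and Lemma~\ref{lem:moments}, $\Lambda[1]=\kappa\ell+\sum_k(n_k-u_k-n_k\beta_k)$. Also,
\[
\frac{n_k(n_k-1)\cdots(n_k-v_k+1)}{u_k^{v_k}}=e^{u_k-n_k+n_k\beta_k}\,\frac{\Po(u_k;n_k-v_k)}{\Po(n_k;n_k)} .
\]
On dividing \eqref{eq:P} by $\mathbf Q(\omega)$ the exponential factors cancel, and
\begin{equation}\label{eq:ratio}
\frac{\mathbf P(\omega)}{\mathbf Q(\omega)}=\frac{\Po(\ell;M)}{\Po(\kappa\ell;s)}\prod_k\frac{\Po(u_k;n_k-v_k)}{\Po(n_k;n_k)} .
\end{equation}

Under $\mathbf Q$, the sum of $f$ over the components has mean $\Lambda[f]$ and variance $\Lambda[f^2]$. By Lemma~\ref{lem:moments}, $(M-\ell)/\sqrt\ell$ is tight and differs from $(s-\kappa\ell)/\sqrt\ell$ by $o_{\mathbf Q}(1)$. Likewise $n_k-v_k-u_k=O_{\mathbf Q}(\sqrt\ell)=o_{\mathbf Q}(\sqrt n)$. Stirling's formula gives $\Po(x;j)\sim(2\pi x)^{-1/2}e^{-(j-x)^2/(2x)}$, uniformly for $j-x=O(\sqrt x)$. Since $\kappa\to1$ and $u_k/n_k\to1$, the ratio \eqref{eq:ratio} tends to one in $\mathbf Q$-probability. Hence $\dTV(\mathbf P,\mathbf Q)=\EE_{\mathbf Q}(1-\mathbf P/\mathbf Q)_+\to0$.
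\end{proof}

\subsubsection{Forgetting the colors}

The \emph{shape} $S$ of a component records only the lengths of its labeled runs and the partition into sites. Colors and internal junctions are forgotten. The lengths still determine the positions of the heads and stretches. Let $\Lambda_\theta(S)$ be the total intensity of the components with shape $S$.

\begin{lemma}\label{lem:shapes}
$\sum_S|\Lambda_\theta(S)-\Lambda_{\theta'}(S)|\le C\mu_m+C\lambda$ for large $n$.
\end{lemma}

\begin{proof}
\emph{A formula for the intensity.} Fix a shape with $s$ runs. A site of color $k$ contributes $e^{-\beta_k}n_k^{1-\deg}$ to $\Lambda$. On an outer end of a run, the factors $e^{-\beta_k}$ cancel the exponential in \eqref{eq:free}. Summing the bridges in \eqref{eq:split}, the two outer ends together contribute $\varepsilon\kappa\nu_a$, where $a$ is the color of the first head of the run.

A stretch inside a run is either unflagged, or flagged without a cut. Adding the two possibilities gives it the weight
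\[
\Bigl(\prod_{t<2L}p_{y_t,y_{t+1}}\Bigr)\Bigl(1-\one\{\text{interior clean}\}\,\varphi(y)\,\kappa\exp\sum_{0<t<2L}\beta_{y_t}\Bigr).
\]
If the interior is clean, we multiply by its site factors and sum over its colors. By \eqref{eq:split} the result is $G_\lambda(y_0,y_{2L})-\varepsilon\kappa\nu_{y_{2L}}$, where
\[
G_z=\bigl(p\,\diag(e^{-zw})\bigr)^{2L-1}p
\]
is formed with $\theta_n$. Call a site \emph{retained} if it lies neither in an outer end nor in a clean interior. Using \eqref{eq:euler}, we obtain
\begin{equation}\label{eq:shape}
\Lambda_\theta(S)=\frac{(\varepsilon\kappa^2\ell)^s}{s!\,n^{s-1}}F_S(\theta_n,\lambda).
\end{equation}
Here $F_S(\theta,z)$ is the sum, over all colorings of the retained sites, of the product of
\begin{itemize}[nosep]
\item $\nu_a$ for each run whose first head has color $a$;
\item $G_z(a,b)-\varepsilon\kappa\nu_b$ for each stretch with clean interior and head colors $a,b$;
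\item $\prod_tp_{y_t,y_{t+1}}$ for each other stretch;
\item $e^{-zw_k}\alpha_k^{1-\deg}$ for each retained site of color $k$.
\end{itemize}
We regard $F_S$ as an entire function of $z$, with $\kappa$ held fixed.

\emph{Matching Taylor coefficients.} Expand each difference $G_z(a,b)-\varepsilon\kappa\nu_b$. The first term continues the chain through the stretch. The second stops it, and starts an independent chain from $\nu$ at the next head. So $F_S$ is a linear combination, with coefficients common to both models, of expectations over independent chains started from $\nu$. In each expectation, a site contributes $e^{-zw_k}\alpha_k^{1-\deg}$ and the constraint that its times share one color $k$.

Represent a site by $\deg-1$ edges that join one of its times to the others. This gives a forest of strands with $s-1$ edges, so at $z=0$ the expectation is a product of densities \eqref{eq:tau}. The coefficient of $z^j$ is a linear combination of the same expectations with $j$ extra factors $w$ inserted. Since $d$ divides $L$,
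\[
w_k=\frac1L\sum_{a<L}\frac{(\nu p^a)_k}{\alpha_k}.
\]
Inserting a factor $w$ therefore amounts to attaching one more strand and averaging over its offset. Consequently the coefficient of $z^j$ is a polynomial, the same for both models, in densities of order at most $s+j$. We conclude that
\begin{equation}\label{eq:vanish}
F_S(\theta,z)-F_S(\theta',z)\ \text{ vanishes to order at least }(m-s)_+\text{ at }z=0 .
\end{equation}
For $m=\infty$ it vanishes identically.

\emph{Summing over shapes.} On $D_0\times D_0$, the matrix $G_0(a,b)-\varepsilon\kappa\nu_b$ is nonnegative with row sums $1-\varepsilon\kappa$. Choose a small constant $z_0>0$, let $z$ be complex with $|z|\le z_0$, and let each $\alpha_k$ range over the complex disc of radius $z_0$ around its true value, with $w=\pi/\alpha$. For large $n$, the matrix $e^{-zw_a}(G_z(a,b)-\varepsilon\kappa\nu_b)$ then has absolute row sums at most $1-\varepsilon/2$. Let $\|F_S\|$ be the supremum of $|F_S|$ over this domain and over both models.

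At most $2(s-1)$ times lie in sites of degree above one, so at most $2(s-1)$ interiors are not clean. Take absolute values, and bound the factors of these sites and stretches by $C^s$ in total. Then drop the constraints that times in a common site have equal colors. The sum factorizes along each run, and we find
\[
\|F_S\|\le C^se^{-2\gamma(l_1+\dots+l_s)},
\]
where $l_1,\dots,l_s$ are the lengths of the runs and $\gamma>0$ is a constant.

Every shape with these lengths is generated by a tree on $[s]$ together with a choice of one time at each endpoint of each edge. By the weighted Cayley formula, the number of such shapes is at most
\[
\sum_{\text{trees}}\prod_il_i^{\deg(i)}=l_1\cdots l_s\,(l_1+\dots+l_s)^{s-2}\le s!\,\gamma^{-s}\prod_il_ie^{\gamma l_i}.
\]
Summing over the lengths shows that the shapes with $s$ runs satisfy $\sum_S\|F_S\|\le C^ss!$.

\emph{Conclusion.} By Assumption~\ref{as:1} and Cauchy's estimate, $|F_S(\theta_n,\lambda)-F_S(\theta,\lambda)|\le C\|F_S\|/n$, and likewise for $\theta'$. By \eqref{eq:vanish} and the Schwarz lemma, $|F_S(\theta,\lambda)-F_S(\theta',\lambda)|\le2\|F_S\|(\lambda/z_0)^{(m-s)_+}$. The prefactor in \eqref{eq:shape} is at most $n\lambda^s/s!$. Hence, reading $\lambda^\infty$ as zero,
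\[
\sum_S|\Lambda_\theta(S)-\Lambda_{\theta'}(S)|\le\sum_{s\ge1}n(C\lambda)^s\Bigl((\lambda/z_0)^{(m-s)_+}+\frac1n\Bigr)\le Cn\lambda^m+C\lambda .
\]
Since $n\lambda^m\le C\mu_m$, the proof is complete.
\end{proof}

\subsubsection{Proof of Proposition \ref{prop:tv}}

Given a configuration, delete its first $L+J$ times, with $J$ uniform on $\{0,\dots,L-1\}$, and keep the next $\ell+1$ times. Give the remaining sites distinct, uniformly random states. The random shift makes the color chain stationary, and the random states correspond to a uniform $\sigma$. Under $\mathbf P$ there are at least $2LM$ times, which is enough whp. So the result has law within $o(1)$ of $\PP_\theta$. By Lemma~\ref{lem:poisson} the same is true under $\mathbf Q$.

Under $\mathbf Q$, this trajectory is a randomized function of the Poisson process of shapes, and the function is the same for both models. Two Poisson processes whose intensities are at $L^1$ distance $\Delta$ can be coupled to coincide with probability at least $e^{-\Delta}$. Lemma~\ref{lem:shapes} finishes the proof. \qed

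\subsection{Proofs of Theorems \ref{thm:lower} and \ref{thm:param}}

\subsubsection{Proof of Theorem \ref{thm:lower}}

Among the models that agree with $\theta$ to every order less than $m$, let $\theta'$ have the fewest clusters. Then $K'<K$, by Definition~\ref{def:index} if $m<\infty$ and by Theorem~\ref{thm:index}(a) otherwise. It has no twins, since twins could be merged. For any estimator,
\[
\PP_\theta[\tilde K\ne K]+\PP_{\theta'}[\tilde K>K']\ge\PP_\theta[\tilde K\ne K]+\PP_{\theta'}[\tilde K=K]\ge1-\dTV(\PP_\theta,\PP_{\theta'}).
\]
Parts (a) and (b) now follow from Proposition~\ref{prop:tv}.

For (c), suppose that for every $c>0$ the distance at length $\lfloor cn\rfloor$ exceeds $1/2$ for infinitely many $n$. A diagonal choice gives a sequence $\ell_n=o(n)$ along which the distance does not tend to zero. This contradicts Proposition~\ref{prop:tv}. So for some $c>0$ the distance is eventually at most $1/2$ at length $\lfloor cn\rfloor$, and hence at all shorter lengths. The statements for subsequences follow by setting $\ell_n=1$ off the subsequence. \qed

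\subsubsection{Proof of Theorem \ref{thm:param}}

By Proposition~\ref{prop:han} we may take $\Khan=K$. Suppose first that the algorithm is given the exact densities. By \eqref{eq:star} and \eqref{eq:hankel}, $H=UV$, $H'=UpV$ and $H''=U\diag(w)V$, with $U$ and $V$ invertible. Thus $H^{-1}H'=V^{-1}pV$, while $H^{-1}H''$ has the simple eigenvalues $w_k$ and projections $E_k=V^{-1}\diag(\one_{\{k\}})V$. Row $0$ of $U$ is $(\pi w)^\intercal$ and column $0$ of $V$ is $w$, so
\[
(HE_kH^{-1}H'E_l)_{00}=\pi_kw_k\,p_{kl}\,w_l .
\]
The algorithm therefore returns $(\alpha,p)$. Since the eigenvalues are simple, the output is a smooth function of $(H,H',H'')$ near this point. By Lemma~\ref{lem:conc}, the estimated entries have error $O_\PP(\mu_4^{-1/2})+O(1/n)=O_\PP(\mu_4^{-1/2})$. This proves the first claim.

For the converse, note that every pattern of order at most three is a star. In an aperiodic model its density is $1$, or some $h_j$, or $\langle w,\one\rangle=\lim_jh_j^{1/2}$. For two models with $K$ clusters, the difference of their sequences $(h_j)$ satisfies a linear recurrence of order $2K$, by the Cayley--Hamilton theorem. So two generic models with $K$ clusters agree to order three as soon as they have the same $h_0,\dots,h_{2K-1}$.

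The rational map $\theta\mapsto(h_0,\dots,h_{2K-1})$ attains its maximal rank on an open set of full measure. This rank is at most $2K$, which is less than $K^2-1$ when $K\ge3$. By the constant rank theorem, the fiber through almost every $\theta$ has positive dimension near $\theta$. It therefore contains a generic $\theta'$ other than the finitely many relabelings of $\theta$. Proposition~\ref{prop:tv} with $m=4$ completes the proof. \qed

\end{document}
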